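# A Short Proof of the Global Efficiency of Empirical Balancing Calibration Weighting

Claude

*Autonomous unpublished manuscript*

**Summary.** Chan, Yam and Zhang (2016) showed that weights which exactly balance a growing number of covariate moments yield a semiparametrically efficient estimator of the average treatment effect. We give a short elementary proof of their theorem, retaining its moment, smoothness and growth conditions. The dual objective is maximized over a small ball in the supremum norm. One second moment bound, applied to the balanced functions and to their products, shows that the maximizer is interior and close to its target. Exact balance then leaves three easily bounded remainders. The proof uses no matrix inverse, concentration inequality, entropy bound or population version of the estimator. We spell out three conventions that the original statement leaves open: a power series basis, a covariate density bounded away from zero and a smooth calibration function. Examples show that the theorem is false if either of the last two is omitted. Under these conventions, the same proof also allows much less smoothness and many more moments.

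*Keywords*: Calibration; Covariate balance; Global semiparametric efficiency; Sieve estimator; Treatment effects.

## 1. Introduction

When treatment is unconfounded given observed covariates, the average treatment effect can be estimated by reweighting the treated and the controls to resemble the whole sample. Hirano et al. (2003) proved that inverse probability weighting attains the efficiency bound of Robins et al. (1994) and Hahn (1998) when the propensity score is fitted by a series logit model. Calibration (Deville and Särndal; 1992; Hainmueller; 2012) instead chooses the weights to match covariate moments. Theorem 1 of Chan, Yam and Zhang (2016), hereafter CYZ, states that this is also efficient, for a wide class of distance measures, if the underlying functions are smooth and the number of moments grows at a suitable rate.

The original proof is long. It compares the fitted weights with the solution of a population calibration problem, expands the estimator into fourteen terms, and relies on a weighted projection involving inverse Hessian matrices. Later work has shorter expansions. Fan et al. (2023) analysed a related estimator using Bernstein inequalities for random matrices and U-statistics. Wang and Zubizarreta (2020) treated general dispersion measures with three remainders, which they controlled through Bernstein's inequality and bracketing numbers. Han and Ding (2026) gave a streamlined argument for least squares imputation. That estimator corresponds to the quadratic distance, for which the weights have a closed form in terms of an inverse Gram matrix.

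This article proves the theorem for general distance measures with fewer tools. Apart from the central limit theorem and classical facts about polynomials, we need only the mean value theorem and the Cauchy–Schwarz and Markov inequalities. The main saving is in the analysis of the weights, where one normally has to bound both the score and the curvature of the dual objective. We restrict the optimization to perturbations $h$ with $|h|\le 1$. Then $h^2$ has no larger $L^2$ norm than $h$, so a single variance calculation bounds both sources of randomness. One inequality gives the existence of the weights and their rate of convergence.

The printed assumptions of CYZ do not specify the basis, and they restrict neither the covariate density nor the higher derivatives of the calibration function. We supply the customary conventions on these points, and show that the theorem fails without a condition on the density or without one on the calibration function.

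Section 2 defines the estimators, states the results and relates the proof to earlier arguments. Section 3 contains closing remarks. The proof is given in Appendix A, its rate conditions are checked for power series in Appendix B, and the counterexamples are in Appendix C.

## 2. Point Estimation

### 2.1. Notation and framework

Let $T\in\{0,1\}$ be the treatment, $Y(1)$ and $Y(0)$ the potential outcomes, and $X\in\mathbb R^r$ the covariates, with support $\mathcal X$. We observe $N$ independent copies of $(T,X,Y)$, where $Y=Y(T)$, and wish to estimate $\tau=\mathbb E[Y(1)-Y(0)]$. Put $\pi(x)=\mathbb P(T=1\mid X=x)$ and, for $j=0,1$,

$$m_j(x)=\mathbb E[Y(j)\mid X=x],\qquad \sigma_j^2(x)=\mathrm{Var}(Y(j)\mid X=x).$$

The inverse probability weights are $w_1=1/\pi$ and $w_0=1/(1-\pi)$.

We write $P_Nf$ for the sample mean of a function $f$ of one observation, and $Pf$ for its population mean with $f$ held fixed. The norms are $\|f\|=(Pf^2)^{1/2}$ and $\|f\|_\infty=\sup_{\mathcal X}|f|$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change between occurrences.

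### 2.2. The calibration estimators

Let $u_K$ be a vector of $K=K(N)$ bounded functions of $X$, with linear span $\mathcal V$. Let $\rho$ be a smooth, strictly concave calibration function on an open interval $I$. We use the dual formulation of CYZ. For the treated, $\hat g_1$ maximizes

$$\hat G(f)=P_N[T\rho(f)-f] \tag{1}$$

over those $f\in\mathcal V$ whose values at the treated units lie in $I$, and the weights are $\hat w_1=\rho'(\hat g_1)$. The objective is concave on an open convex set. Hence $\hat g_1$ is a maximizer if and only if the balance equations

$$P_N[(T\hat w_1-1)f]=0\qquad\text{for all } f\in\mathcal V \tag{2}$$

hold. By strict concavity of $\rho$, all maximizers give the same weights to the treated units. The control weights $\hat w_0$ are defined with $1-T$ in place of $T$, and the estimator is

$$\hat\tau=P_N[T\hat w_1Y-(1-T)\hat w_0Y].$$

In the notation of CYZ, $\hat w_1=N\hat p_K$ and $\hat w_0=N\hat q_K$. Their examples of $\rho(v)$ are $-e^{-v}$, $\log(1+v)$, $-(1-v)^2/2$ and $v-e^{-v}$.

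### 2.3. Large sample properties

Assumption 1. *$T$ and $(Y(1),Y(0))$ are conditionally independent given $X$.*

Assumption 2. *$Y(1)$ and $Y(0)$ have finite second moments.*

Assumption 3. *$\mathcal X$ is a product of $r$ compact intervals.*

Assumption 4. *For some $\eta>0$, $\eta\le\pi\le1-\eta$ on $\mathcal X$.*

Assumption 5. *$\pi\in C^s(\mathcal X)$ with $s>13r$.*

Assumption 6. *$m_0,m_1\in C^t(\mathcal X)$ with $t>3r/2$.*

Assumption 7. *$K\asymp N^\nu$ with $1/(s/r-2)<\nu<1/11$.*

Assumption 8. *$\rho\in C^2(I)$, $\rho''<0$, and $\rho'(I)$ contains $[\inf w_j,\sup w_j]$ for $j=0,1$.*

These are the eight assumptions of CYZ, with two readings made explicit. They write $K=O(N^\nu)$, but the lower bound on $\nu$ has content only if this is the exact order. They state the range condition for $w_1$ alone, whereas the controls need it for $w_0$; both appear in Chan, Imai, Yam and Zhang (2016). We also allow $I\ne\mathbb R$, so that empirical likelihood is covered. The conventions mentioned in Section 1 are as follows.

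Assumption 9. *(i) $u_K$ spans the first $K$ monomials, listed by nondecreasing total degree. (ii) $X$ has a density bounded away from zero on $\mathcal X$. (iii) $\rho\in C^{s+1}(I)$.*

Parts (i) and (ii) come from the setting of Hirano et al. (2003), to which CYZ refer for their assumptions. Part (iii) holds for all four examples above. It transfers the smoothness of $\pi$ to

$$g_j=(\rho')^{-1}(w_j),$$

the functions that the sieve has to approximate. Appendix C shows that neither (ii) nor (iii) can be deleted. Part (i) can be relaxed, as noted after Theorem 2.

THEOREM 1 (CYZ). *Under Assumptions 1–9, the weights exist with probability tending to one, and*

*(a)* $\hat\tau\xrightarrow{p}\tau$;

*(b)* $\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V_{semi})$, *where*

$$V_{semi}=\mathbb E\left[\{m_1(X)-m_0(X)-\tau\}^2+\frac{\sigma_1^2(X)}{\pi(X)}+\frac{\sigma_0^2(X)}{1-\pi(X)}\right]$$

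*is the efficiency bound of Robins et al. (1994) and Hahn (1998).*

The proof depends on the basis through only four numbers. Let $\mathcal W$ be the span of the elements of $\mathcal V$ and their pairwise products, and define

$$J=\dim\mathcal W,\qquad \zeta=\sup_{0\ne h\in\mathcal V}\frac{\|h\|_\infty}{\|h\|},$$

$$a=\max_j\min_{h\in\mathcal V}\|g_j-h\|_\infty,\qquad b=\max_j\min_{h\in\mathcal V}\|m_j-h\|_\infty .$$

Note that $\zeta\ge1$ and $1\le J\le K(K+3)/2$. Put $\epsilon_N=a+\sqrt{J/N}$.

THEOREM 2. *Suppose that Assumptions 1, 2, 4 and 8 hold, and that*

$$\zeta\epsilon_N\to0,\qquad \sqrt N\,b\,\epsilon_N\to0. \tag{3}$$

*Then the conclusions of Theorem 1 hold, and $\hat\tau-\tau=P_N\varphi+o_p(N^{-1/2})$, where*

$$\varphi=Tw_1(Y-m_1)-(1-T)w_0(Y-m_0)+m_1-m_0-\tau .$$

Theorem 1 follows by inserting the standard series bounds

$$\zeta=O(K),\qquad a=O(K^{-s/r}),\qquad b=O(K^{-t/r}) \tag{4}$$

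into (3); see Appendix B. It therefore remains true for any other basis that satisfies (4). For power series we also have $J=O(K)$, which gives more.

COROLLARY 3. *Theorem 1 remains true if the inequalities in Assumptions 5–7 are replaced by*

$$s>r,\qquad t>\frac r2,\qquad \frac{r}{2(s+t)}<\nu<\frac13 .$$

### 2.4. Related arguments

Several ingredients of the proof are borrowed. Localizing a concave criterion near a good approximant, and passing from the $L^2$ norm to the supremum norm through $\zeta$, is a standard device in sieve estimation (Barron and Sheu; 1991; Huang; 2001). The inequality $\|h^2\|\le\|h\|$ for $|h|\le1$ is the variance condition familiar from localized risk bounds (Bartlett et al.; 2005). Rates of the kind in Lemma 2 below were obtained for exponential tilting by Ai et al. (2021), through a population maximizer.

The three-term remainder is the usual doubly robust one (Chernozhukov et al.; 2018). Versions of it for balancing weights appear in Wang and Zubizarreta (2020), the closest earlier treatment of general $\rho$, and the product form of the bias is central to Han and Ding (2026). Bounding the outcome noise conditionally on treatments and covariates follows Athey et al. (2018) and Hirshberg et al. (2019).

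Our contribution is to arrange these ideas so that the technical steps are no longer needed. Applying one variance bound on $\mathcal W$, inside a supremum norm ball, replaces the analysis of a sample Gram or Hessian matrix. Comparing the fitted weights directly with $w_j$ removes the population calibration problem. Conditioning removes the bracketing argument.

The shorter route needs no extra regularity. Unlike Wang and Zubizarreta (2020), we assume neither a compact parameter set with an interior optimum nor a basis envelope of order $\sqrt K$. Unlike Han and Ding (2026), we assume neither bounded conditional variances nor bounded population sieve weights.

## 3. Discussion

The proof separates the roles of the two features of calibration. Concavity, together with the approximate balance achieved by the true weights, forces the fitted weights to be near the true ones. Exact balance then allows the outcome regression to be replaced by its approximation error, so that the bias is a product of two small quantities.

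Each treatment group is analysed separately, through its indicator and a lower bound on its propensity. The argument thus applies to any fixed number of groups when the hypotheses of Theorem 2 hold for each. We have not considered the variance estimator of CYZ or their results for weighted effects and effects on the treated.

## References

Ai, C., Linton, O., Motegi, K. and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models, *Quantitative Economics* **12**(3): 779–816.

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions, *J. R. Statist. Soc. B* **80**(4): 597–623.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families, *Ann. Statist.* **19**(3): 1347–1369.

Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities, *Ann. Statist.* **33**(4): 1497–1537.

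Chan, K. C. G., Imai, K., Yam, S. C. P. and Zhang, Z. (2016). Efficient nonparametric estimation of causal mediation effects, arXiv:1601.03501.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting, *J. R. Statist. Soc. B* **78**(3): 673–700.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters, *Econometrics Journal* **21**(1): C1–C68.

Deville, J. and Särndal, C. (1992). Calibration estimators in survey sampling, *J. Am. Statist. Ass.* **87**(418): 376–382.

Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y. and Yang, X. (2023). Optimal covariate balancing conditions in propensity score estimation, *Journal of Business & Economic Statistics* **41**(1): 97–110.

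Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects, *Econometrica* **66**(2): 315–331.

Hainmueller, J. (2012). Entropy balancing for causal effects: a multivariate reweighting method to produce balanced samples in observational studies, *Political Analysis* **20**(1): 25–46.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect, arXiv:2609.38692.

Hirano, K., Imbens, G. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score, *Econometrica* **71**(4): 1161–1189.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean, arXiv:1901.10296.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis, *Statistica Sinica* **11**(1): 173–197.

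Lorentz, G. G. (1986). *Approximation of Functions*, 2nd edn, Chelsea, New York.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators, *Journal of Econometrics* **79**: 147–168.

Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed, *J. Am. Statist. Ass.* **89**(427): 846–866.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations, *Biometrika* **107**(1): 93–105.

## A. Asymptotic expansion of the estimator

We treat the treated group and drop the subscript 1. The controls are handled by replacing $T$ and $\pi$ with $1-T$ and $1-\pi$. We use repeatedly that $\mathbb E[Tw-1\mid X]=0$.

LEMMA 1. *Let $\mathcal W$ be any nonrandom $J$-dimensional space of square integrable functions of $X$, and let $Z$ be a function of $(T,X)$ with $|Z|\le M$. There is a random variable $\xi_Z\ge0$, with $\mathbb E\xi_Z^2\le M^2J/N$, such that almost surely*

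$$|(P_N-P)(Zf)|\le\xi_Z\|f\|\qquad\text{for all } f\in\mathcal W .$$

*Proof.* Take an orthonormal basis $(e_k)$ of $\mathcal W$, modulo null functions, and put $\xi_Z^2=\sum_k\{(P_N-P)(Ze_k)\}^2$. Each of the at most $J$ summands has mean at most $M^2/N$. Expand $f$ in this basis and apply the Cauchy–Schwarz inequality. ∎

LEMMA 2. *Under Assumptions 4 and 8, if $\zeta\epsilon_N\to0$, then the weights exist with probability tending to one, and*

$$\max_{i:T_i=1}|\hat w(X_i)-w(X_i)|=o_p(1),\qquad P_N[T(\hat w-w)^2]=O_p(\epsilon_N^2).$$

*Proof.* By Assumption 8, $g$ takes its values in a compact subinterval of $I$. Fix $\delta\in(0,1]$ such that the closed $2\delta$-neighbourhood of this subinterval lies in $I$, and constants $\kappa,L>0$ with $\kappa\le-\rho''\le L$ on that neighbourhood. Since $a\le\zeta\epsilon_N\to0$, for large $N$ there is a $g_K\in\mathcal V$ with $\|g_K-g\|_\infty\le a\le\delta$.

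Let $\hat h$ maximize $\hat G(g_K+h)$ over the compact ball $\{h\in\mathcal V:\|h\|_\infty\le\delta\}$, and put $\tilde w=\rho'(g_K+\hat h)$. By the mean value theorem,

$$\tilde w-w=-\gamma\,(\hat h+g_K-g)\qquad\text{for a function }\gamma\text{ with }\kappa\le\gamma\le L. \tag{5}$$

Hence, pointwise,

$$(\tilde w-w)\hat h\le-\kappa\hat h^2+La|\hat h|\le-\frac\kappa2\hat h^2+\frac{L^2a^2}{2\kappa}.$$

Let $\xi=\xi_{Tw-1}+\xi_T$, as given by Lemma 1, so that $\xi=O_p(\sqrt{J/N})$. The function $\theta\mapsto\hat G(g_K+\theta\hat h)$ on $[0,1]$ is largest at $\theta=1$, so its derivative there is nonnegative. That is,

$$0\le P_N[(Tw-1)\hat h]+P_N[T(\tilde w-w)\hat h]\le\xi\|\hat h\|-\frac\kappa2P_N[T\hat h^2]+\frac{L^2a^2}{2\kappa}. \tag{6}$$

Now $\hat h^2$ also belongs to $\mathcal W$, and $\|\hat h^2\|\le\|\hat h\|$ because $|\hat h|\le1$. The same $\xi$ therefore gives

$$\eta\|\hat h\|^2\le P[T\hat h^2]\le P_N[T\hat h^2]+\xi\|\hat h\|. \tag{7}$$

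Together, (6) and (7) yield $\|\hat h\|^2\le C(\xi\|\hat h\|+a^2)$. Solving this quadratic inequality and substituting back into (6), we obtain

$$\|\hat h\|\le C(\xi+a),\qquad P_N[T\hat h^2]\le C(\xi+a)^2. \tag{8}$$

In particular, $\|\hat h\|_\infty\le C\zeta(\xi+a)=O_p(\zeta\epsilon_N)=o_p(1)$. So, with probability tending to one, $\hat h$ is interior to the ball and all directional derivatives of $\hat G$ vanish at $g_K+\hat h$. This is (2), and we may take $\hat g=g_K+\hat h$ and $\hat w=\tilde w$. Both asserted bounds now follow from (8), since $|\tilde w-w|\le L(|\hat h|+a)$ by (5). ∎

*Proof of Theorem 2.* Where the weights do not exist, set $\hat w=w$; by Lemma 2 this does not affect the limits. Choose $m_K\in\mathcal V$ such that $e=m-m_K$ satisfies $\|e\|_\infty\le b$. Whenever the weights exist, (2) gives $P_N[(T\hat w-1)m]=P_N[(T\hat w-1)e]$, and therefore

$$P_N[T\hat wY]-P_N[Tw(Y-m)+m]=R_1+R_2+R_3, \tag{9}$$

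where

$$R_1=P_N[T(\hat w-w)(Y-m)],\qquad R_2=P_N[T(\hat w-w)e],\qquad R_3=P_N[(Tw-1)e].$$

We show that each remainder is $o_p(N^{-1/2})$.

The weights are functions of $\mathcal D=(T_i,X_i)_{i\le N}$. Given $\mathcal D$, the variables $T_i\{Y_i-m(X_i)\}$ are independent, with mean zero and variance $T_i\sigma^2(X_i)$, by Assumption 1. Since $P_N\sigma^2=O_p(1)$ by Assumption 2, Lemma 2 gives

$$\mathbb E[NR_1^2\mid\mathcal D]\le\max_{i:T_i=1}|\hat w(X_i)-w(X_i)|^2\;P_N\sigma^2=o_p(1).$$

By the conditional Markov inequality and bounded convergence, $\sqrt NR_1=o_p(1)$.

By the Cauchy–Schwarz inequality, Lemma 2 and (3),

$$\sqrt N|R_2|\le\sqrt N\,b\,\{P_N[T(\hat w-w)^2]\}^{1/2}=O_p(\sqrt N\,b\,\epsilon_N)=o_p(1).$$

The term $R_3$ is an average of independent centred variables bounded by $b/\eta$. Hence $\mathbb E[NR_3^2]\le b^2/\eta^2$, which tends to zero because $b\le\sqrt N\,b\,\epsilon_N$.

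Subtracting the version of (9) for the controls gives $\hat\tau-\tau=P_N\varphi+o_p(N^{-1/2})$. The three parts of $\varphi$, namely $Tw_1(Y-m_1)$, $(1-T)w_0(Y-m_0)$ and $m_1-m_0-\tau$, are centred and uncorrelated. Their variances add up to $V_{semi}$, which is finite by Assumptions 2 and 4. The central limit theorem gives (b), and (a) follows. ∎

## B. Power series

Let $d$ be the largest total degree occurring in $u_K$. Under Assumption 9(i), $\mathcal V$ contains all polynomials of degree less than $d$, and $K\asymp d^r$. The elements of $\mathcal W$ have degree at most $2d$, so $J=O(K)$.

We use Jackson's theorem (Lorentz; 1986; see also Newey; 1997): if $f$ is $k$ times continuously differentiable on a product of compact intervals, then its uniform distance from the polynomials of total degree at most $n$ is $O(n^{-k})$. By Assumptions 8 and 9(iii), $(\rho')^{-1}$ is of class $C^s$, and hence so are $g_0$ and $g_1$. This gives the bounds on $a$ and $b$ in (4).

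To bound $\zeta$, let $U$ be the uniform distribution on $\mathcal X$. On an interval, the orthonormal Legendre polynomial of degree $k$ has squared supremum $2k+1$. Expanding $h\in\mathcal V$ in products of these polynomials and applying the Cauchy–Schwarz inequality, we get

$$\|h\|_\infty^2\le\Big\{\sum_{k=0}^d(2k+1)\Big\}^r\int h^2\,dU=(d+1)^{2r}\int h^2\,dU\le CK^2\|h\|^2,$$

where the last step uses Assumption 9(ii). This proves (4).

*Proof of Theorem 1.* From (4) and the bound $J=O(K^2)$, which holds for every basis,

$$\zeta\epsilon_N=O\big(K^{1-s/r}+K^2N^{-1/2}\big),\qquad \sqrt N\,b\,\epsilon_N=O\big(N^{1/2}K^{-(s+t)/r}+K^{1-t/r}\big).$$

Assumptions 5–7 imply $s>r$, $t>r$ and $r/s<\nu<1/4$. Both expressions therefore tend to zero, and Theorem 2 applies. ∎

*Proof of Corollary 3.* With $J=O(K)$, the two expressions improve to $O(K^{1-s/r}+K^{3/2}N^{-1/2})$ and $O(N^{1/2}K^{-(s+t)/r}+K^{1/2-t/r})$. These tend to zero under the stated inequalities. ∎

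## C. Two counterexamples

This appendix is not part of the proof. It shows that parts (ii) and (iii) of Assumption 9 cannot be deleted. In both examples $r=1$, $\mathcal V$ consists of the polynomials of degree less than $K$, and Assumptions 1–8 hold with $s=18$, $t=2$ and $\nu=1/15$.

*Without a density condition, the weights need not exist.* Enumerate the rationals in $[0,1]$ as $x_1,x_2,\ldots$, and let $\mathbb P(X=x_k)=2^{-k}$, so that $\mathcal X=[0,1]$. Take $\pi=1/2$, constant potential outcomes and $\rho(v)=-e^{-v}$.

Put $k=\lceil\log_2N\rceil$. The probability that exactly one unit has covariate $x_k$, and that this unit is a control, is

$$\tfrac12N2^{-k}(1-2^{-k})^{N-1}\ge\tfrac14\exp(-1).$$

With probability at least $1-1/N$, all the covariates lie in $\{x_1,\ldots,x_{2k}\}$. For large $N$ we have $K\ge2k$, so some $f\in\mathcal V$ equals one at $x_k$ and zero at the other points of this set. When both events occur, (2) reads $-1/N=0$. The estimator is thus undefined with probability bounded away from zero.

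*Without smoothness of $\rho$, conclusion (b) can fail.* Let $X$ have the arcsine distribution on $[-1,1]$, whose density is bounded below. Let $\phi(x)=x+\max(x,0)^3$, a $C^2$ bijection of $\mathbb R$ with $\phi'\ge1$. Define

$$\rho'(v)=2-\tfrac12\phi^{-1}(v),\qquad \frac1{\pi(x)}=2-\frac x2,\qquad Y(1)=\phi(X),\qquad Y(0)=0 .$$

Then $\rho\in C^3(\mathbb R)$, $\rho''<0$, $\rho'(\mathbb R)=\mathbb R$ and, for the treated, $g=m=\phi$. Both $g_0$ and $g_1$ are of class $C^2$. Appendix B therefore gives $\zeta\epsilon_N=O(1/K)$, and Lemma 2 applies.

Work on the event where $\hat g=g_K+\hat h$, and put $f=g-\hat g$, so that $|f|\le2$. Both $f$ and $f^2$ lie in the span of $\mathcal W$, $g\mathcal V$ and $g^2$, a nonrandom space of dimension at most $3K$. Let $\xi'$ be the analogue of $\xi$ for this space. Since $N\asymp K^{15}$, Lemma 1 gives $\xi'=O_p(K^{-7})$. By (2) and (5),

$$\hat\tau-P_Ng=P_N[(T\hat w-1)f]\ge\kappa P_N[Tf^2]+P_N[(Tw-1)f]\ge\kappa\eta\|f\|^2-(2\kappa+1)\xi'\|f\| .$$

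The function $g$ differs from $|x|^3/2$ by a cubic polynomial. The Fourier coefficient of $\cos2k\theta$ in $|\cos\theta|^3$ is a nonzero constant multiple of $(-1)^k/\{(4k^2-1)(4k^2-9)\}$. Substituting $x=\cos\theta$ and using Parseval's identity, we find that the $L^2$ distance from $g$ to $\mathcal V$ is at least $cK^{-7/2}$. Hence $\|f\|\ge cK^{-7/2}$, and so $\hat\tau-P_Ng\ge cK^{-7}$ with probability tending to one. Finally, $\sqrt NK^{-7}\asymp K^{1/2}$ and $P_Ng-\tau=O_p(N^{-1/2})$. It follows that $\sqrt N(\hat\tau-\tau)\to\infty$ in probability.
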